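# When Can Pooled Cross-Fitted Censoring Unbiased Transformations Be Treated as I.I.D.? Random Rounding and Sharp Nuisance-Rate Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous treatment effects on survival outcomes are often estimated by cross-fitting a censoring unbiased transformation, pooling the folds, and passing the result to a learner built for i.i.d. data. The pooled sample is not i.i.d. We study the effect of randomly rounding each bounded transformed outcome to two fixed values. Suppose the number of folds is fixed, the conditional bias is $o_P(n^{-1/2})$ in $L_2$, and the nuisance fluctuation is $o_P(n^{-1/4})$ in $L_4$. Then the whole rounded sample is close in total variation to an i.i.d. sample with the true regression function. No stability or complexity condition is placed on any learner.

If the graph recording which folds train which has directed girth $g$, fluctuation $o_P(n^{-1/(2g)})$ in $L_p$, $p>2g$, suffices. This exponent is sharp for every such graph, even when the censoring law is known. A finite-sample version gives an oracle inequality for a pipeline that re-splits the data at every stage. Without rounding, cross-validation over an arbitrary library can be inconsistent however small the nuisance error. When the nuisance fits and an independent pilot fit are uniformly consistent, a modified rounding adds vanishing variance.

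*Keywords:* Censoring unbiased transformation; competing risks; cross-fitting; hypercontractivity; oracle inequality; total variation

## 1 Introduction

Most machine learning methods for heterogeneous treatment effects (HTEs) expect a fully observed outcome. A censoring unbiased transformation (CUT) supplies one: it replaces a censored event time by a number with the right conditional mean. Xu et al. (2024) built a general recipe on this idea, with and without competing risks. One cross-fits the CUT, merges the folds into a single data set, and runs an HTE learner on it, splitting the data afresh whenever another model must be trained or selected.

The recipe promises that what is known about the learner carries over to censored data. However, each transformed outcome depends on the raw data of other folds. After a new split, the training outcomes carry information about the validation outcomes. The oracle inequalities of Xu et al. are derived from the argument of Díaz et al. (2018), which needs the fitted objects to be independent of the validation fold. Xu et al. also point out that valid uncertainty quantification is available for only a few learners. Both difficulties would disappear if the pooled sample could be treated as i.i.d.

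We show that it can, after one extra step and under explicit rate conditions. Replace each bounded transformed outcome by a random element of $\{-M,M\}$ with the same mean. Let $\beta$ measure the conditional bias of the transformation, and let $\delta$ measure how much the nuisance estimates make it fluctuate. For ordinary $K$-fold cross-fitting, the pooled sample agrees, whenever these error bounds hold, with a sample whose Rényi divergence from an i.i.d. oracle sample is at most

$$Cn(\beta^2+K\delta^4).$$

Thus fourth-root rates, which are known to make one cross-fitted *average* behave like its oracle version, suffice for the joint law of *all* $n$ rounded outcomes.

The exponent 4 arises because two folds train each other. If the shortest directed cycle of training relations has length $g$, then $K\delta^4$ becomes $K^{g-1}\delta^{2g}$, with $\delta$ measured in a stronger norm. We prove that this exponent is sharp. We also prove that rounding cannot simply be omitted or replaced by additive noise.

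Earlier theory either avoids the dependence or restricts what is done with the pooled sample.

- Cross-fitting theory treats averages and estimating equations (Chernozhukov et al., 2018; Fava, 2025; Chernozhukov and Shi, 2026) or particular learners, such as the penalized kernel regression of Nie and Wager (2021).
- Foster and Syrgkanis (2023) and Kennedy (2023) allow general second stages with an independent nuisance sample, under a risk guarantee or a stability condition. Pooling remains the usual practice; see Rodriguez et al. (2026).
- Selection results use candidates that are independent of the validation data (van der Laan and Dudoit, 2003; Díaz et al., 2018; Lan and Syrgkanis, 2024). Cwiling et al. (2024) introduced split pseudo-observations to restore this independence for censored outcomes.

We know of no earlier approximation of the joint law of a pooled cross-fitted sample for arbitrary nuisance learners.

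Several ingredients are borrowed. Unbiased rounding to one bit is familiar from bandits and local privacy (Agrawal and Goyal, 2012; Duchi et al., 2018). Leakage through held-out statistics was described by Prokhorenkova et al. (2018). Our main lemma uses Bonami's (1970) inequality. It is related to Samorodnitsky's (2020) bounds for noisy functions and to work on bounded independence plus noise (Haramaty et al., 2018).

Section 2 gives the setting. Section 3 defines the rounded transformations and the algorithm. Section 4 states the main theorem and its consequences, and Section 5 gives the lower bounds. Section 6 concludes. Proofs are in the supplementary material.

## 2 Notation and Estimands

### 2.1 Notation

Let $X$ be baseline covariates, $A\in\{0,1\}$ the treatment, $T>0$ the event time, $J$ its cause, and $C>0$ the censoring time. We observe i.i.d. copies $O_1,\dots,O_n$ of

$$O=(X,\ A,\ T\wedge C,\ J\,I(T\le C))\sim P_0 .$$

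Unless stated otherwise, $W=(X,A)$. Write $\pi_0(a\mid x)=P_0(A=a\mid X=x)$, $S_0(u\mid w)=P_0(T>u\mid W=w)$ and $G_0(u\mid w)=P_0(C>u\mid W=w)$.

All spaces are standard Borel. We write $\|\cdot\|_p$ for the $L_p(P_0)$ norm and $\mathrm{TV}$ for the total variation distance between laws. The Rényi divergence of order two is $D_2(P\|Q)=\log\int(dP/dQ)^2dQ$. In inequalities, $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 Estimands of interest

Fix a horizon $\tau$ and let $f=f(T,J)\in[0,1]$ be one of

$$I(T>\tau),\qquad \frac{T\wedge\tau}{\tau},\qquad I(T\le\tau,J=j),\qquad \frac{\tau-T\wedge\tau}{\tau}I(J=j).$$

With $(T^a,J^a)$ the counterfactual outcome under treatment $a$, the target is

$$\psi_0(x)=E_0\{f(T^1,J^1)-f(T^0,J^0)\mid X=x\}.$$

The four choices give the effects on survival, restricted mean survival time, cumulative incidence and restricted mean time lost. The restricted means are in units of $\tau$.

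### 2.3 Identification

**Assumption 1.** (Positivity) For some $\epsilon>0$, the quantities $\pi_0(a\mid X)$, $G_0(\tau-\mid W)$ and $S_0(\tau-\mid W)$ are at least $\epsilon$.

**Assumption 2.** (Consistency and ignorability) $(T,J)=(T^A,J^A)$ and $(T^a,J^a)\perp A\mid X$.

**Assumption 3.** (Independent censoring) $(T,J)\perp C\mid W$.

Under these assumptions $\psi_0(x)=\mu_0(x,1)-\mu_0(x,0)$, where $\mu_0(w)=E_0(f\mid W=w)$.

## 3 Rounded censoring unbiased learning

### 3.1 Censoring unbiased transformations

Let $m_0(u\mid w)=E_0(f\mid T>u,W=w)$. A nuisance value $\eta=(m,G)$ consists of a right-continuous function $m$ with values in $[0,1]$ and a conditional survival function $G$ with $G(0\mid w)=1$ and $G(\tau-\mid w)\ge\epsilon$.

Put $U=T\wedge C\wedge\tau$ and $\Delta_\tau=I(C\ge T\wedge\tau)$. The augmented inverse probability of censoring weighted CUT (Rubin and van der Laan, 2007; Xu et al., 2024) is

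$$Y(O;\eta)=\frac{\Delta_\tau f+(1-\Delta_\tau)\,m(U\mid W)}{G(U-\mid W)}-\int_{(0,U)}m(u\mid W)\,d\Big\{\frac1{G(u\mid W)}\Big\}.\tag{1}$$

We use the following standard properties.

**Lemma 1.** (Properties of the CUT) *Under Assumptions 1 and 3, $|Y(O;\eta)|\le1/\epsilon$ and*

$$E_0\{Y(O;\eta)\mid W\}-\mu_0(W)=-\int_{(0,\tau)}S_0\,(m-m_0)\,d(G_0/G).\tag{2}$$

*If $\bar\eta=(\bar m,\bar G)$ and $\bar m(\cdot\mid W)$ has total variation at most $L$ on $[0,\tau)$, then*

$$|Y(O;\eta)-Y(O;\bar\eta)|\le\frac2\epsilon\sup_{u<\tau}|m-\bar m|(u\mid W)+\frac{1+L}{\epsilon^2}\sup_{u<\tau}|G-\bar G|(u\mid W).\tag{3}$$

*For $\bar m=m_0$ one may take $L=2/\epsilon$.*

### 3.2 Randomized transformations and HTE learners

To *round* a number $y$ at level $M>|y|$ is to draw $Z=\pm M$ with probabilities $(1\pm y/M)/2$. The conditional law of a rounded outcome is determined by its conditional mean. Nuisance errors change the variance and shape of (1) at first order, but rounding erases those features.

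Our main theorem covers a wider class. Let $O$ be any observation and $W=W(O)$ the part of it that is retained. A *randomized transformation* draws $Z$ from a probability vector $q(\cdot\mid O;\eta)$ on a finite set $\mathcal Z$, where $\eta\in\mathcal H$. Its *target* is a conditional law $q_0(\cdot\mid W)$.

**Assumption 4.** (Nondegeneracy) For some $\kappa>0$, all values of $q$ and $q_0$ are at least $\kappa$.

Three examples are relevant here.

(a) *The rounded CUT.* Round (1) at a fixed level $M>1/\epsilon$. The target is the rounding of $\mu_0(W)$.

(b) *The rounded augmented inverse probability of treatment weighted (AIPTW) outcome.* Given data $(X,A,Z)$ with $|Z|\le M$ and $E(Z\mid X,A)=\mu_0(X,A)$, retain $X$ and form

$$Y^*=\mu(X,1)-\mu(X,0)+\frac{2A-1}{\pi(A\mid X)}\{Z-\mu(X,A)\},$$

where $\mu\in[0,1]$ and $\pi\ge\epsilon$. Round at a fixed level $M^*>1+(M+1)/\epsilon$. The target is the rounding of $\psi_0(X)$, and

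$$E(Y^*\mid X)-\psi_0(X)=\sum_a(2a-1)\Big\{1-\frac{\pi_0(a\mid X)}{\pi(a\mid X)}\Big\}(\mu-\mu_0)(X,a).\tag{4}$$

(c) *Weighted learners.* Suppose the outcome $Y^*$ is bounded and its weight $w^*$ lies in a fixed compact subset of $(0,1)$. Round $Y^*$ with probability $w^*$, and otherwise mark the unit as discarded. This covers the R-learner with a truncated propensity score.

### 3.3 Plugging rounded CUTs into HTE learners

A *design* is a directed graph on $\{1,\dots,K\}$ without loops. An edge $l\to k$ means that fold $l$ may be used to train the nuisance estimate applied to fold $k$. The *girth* is the length of the shortest directed cycle.

Ordinary cross-fitting is the complete graph and has girth 2. Training each fold on the $r$ preceding folds, cyclically, gives girth $\lceil K/r\rceil$. For example, $K=5$ and $r=2$ give girth 3.

**Step 1.** *First sample-splitting.* Independently of the data, partition the indices into $\mathcal V_1,\dots,\mathcal V_K$, with sizes $n_1,\dots,n_K$.

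**Step 2.** *Nuisance estimation.* Let $\hat\eta_k$ be any measurable function of the folds $l\to k$, of $W_1,\dots,W_n$, and of randomness independent of the data.

**Step 3.** *Transformation and pooling.* For $i\in\mathcal V_k$ draw $Z_i\sim q(\cdot\mid O_i;\hat\eta_k)$, using independent random numbers. Return $\widehat{\mathcal D}=(W_i,Z_i)_{i\le n}$.

With transformation (a), $\widehat{\mathcal D}$ can be passed to any HTE learner. The next two steps give a rounded version of the re-splitting AIPTW pipeline of Xu et al.

**Step 4.** *Second sample-splitting.* Repeat Steps 1–3 on $\widehat{\mathcal D}$ with a new partition and transformation (b). This yields $(X_i,Z_i^*)_{i\le n}$.

**Step 5.** *Third sample-splitting and selection.* Draw a new partition into $K_3$ folds $\mathcal V_k''$ of sizes $n_k''$. For each of $v^*$ arbitrary regression algorithms, let $\hat\psi_{v,k}$ be its fit outside $\mathcal V''_k$, truncated to $[-1,1]$. Let $\hat v$ minimize $\sum_k\sum_{i\in\mathcal V''_k}\{Z^*_i-\hat\psi_{v,k}(X_i)\}^2$.

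## 4 Uncertainty quantification and oracle properties

### 4.1 Definitions

The *oracle sample* $\mathcal D^0=(W_i,Z^0_i)_{i\le n}$ is i.i.d., with $Z_i^0\mid W_i\sim q_0(\cdot\mid W_i)$.

Fix a nonrandom reference value $\bar\eta\in\mathcal H$. It may depend on $n$ and $P_0$ and need not be the truth. Define the *bias* and the *fluctuation* by

$$b(w;\eta)=\max_z\big|E_0\{q(z\mid O;\eta)\mid W=w\}-q_0(z\mid w)\big|,$$

$$s(w;\eta)=\sup_{o:\,W(o)=w}\ \max_z\big|q(z\mid o;\eta)-q(z\mid o;\bar\eta)\big|.$$

Any measurable upper bound may be used for $s$. For the rounded CUT, $2Mb$ is the absolute value of (2), and $2Ms$ is bounded by (3).

For $\beta\ge0$ and $\delta>0$ let $\mathcal G=\bigcap_k\mathcal G_k$, where

$$\mathcal G_k=\Big\{\sum_{i\in\mathcal V_k}b(W_i;\hat\eta_k)^2\le n_k\beta^2,\quad\sum_{i\in\mathcal V_k}s(W_i;\hat\eta_k)^p\le n_k\delta^p\Big\}.$$

**Assumption 5.** (Design and moment) The design has no directed cycle shorter than an integer $g\ge2$. Either $2g<p<\infty$, or $g=2$ and $p=4$.

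The excess risk of algorithm $v$ in Step 5 is $\mathcal E^2(v)=\sum_k(n_k''/n)\|\hat\psi_{v,k}-\psi_0\|_2^2$.

### 4.2 Results

**Theorem 1.** (The pooled sample is nearly i.i.d.) *Under Assumptions 4 and 5 there is a constant $C$, depending only on $\kappa$, $g$ and $p$, with the following property. Put*

$$\mathcal R=Cn\,(\beta^2+K^{g-1}\delta^{2g}).$$

*There is a sample $\mathcal D'$ that equals $\widehat{\mathcal D}$ on $\mathcal G$ and satisfies $D_2(\mathcal D'\|\mathcal D^0)\le\mathcal R$. Consequently*

$$\mathrm{TV}(\widehat{\mathcal D},\mathcal D^0)\le P(\mathcal G^c)+\tfrac12(e^{\mathcal R}-1)^{1/2},\tag{5}$$

*and for every event $E$, which may also involve independent randomness,*

$$P(\widehat{\mathcal D}\in E,\ \mathcal G)\le e^{\mathcal R/2}\,P(\mathcal D^0\in E)^{1/2}.\tag{6}$$

For a single fold, conditioning on the training data gives a product law, and only the term $n\beta^2$ arises. The content of the theorem is the bound for all folds together, where no such conditioning is available.

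**Corollary 1.** (Transfer of i.i.d. guarantees) *Suppose Assumptions 4 and 5 hold.*

*(i) Let $K,\kappa,g,p$ be fixed, and suppose $\hat\eta_k$ uses no data from fold $k$. If, for every $k$,*

$$\|b(\cdot;\hat\eta_k)\|_2=o_P(n^{-1/2})\quad\text{and}\quad\|s(\cdot;\hat\eta_k)\|_p=o_P(n^{-1/(2g)}),$$

*then $\mathrm{TV}(\widehat{\mathcal D},\mathcal D^0)\to0$.*

*(ii) Suppose the loss $\mathcal L$ of a procedure satisfies $P\{\mathcal L(\mathcal D^0)>r+cu/n\}\le e^{-u}$ for all $u\ge0$. Then*

$$P\{\mathcal L(\widehat{\mathcal D})>r+c(\mathcal R+2u)/n\}\le e^{-u}+P(\mathcal G^c).$$

Under (i), every procedure has asymptotically the same law on the pooled sample as on the oracle sample, uniformly over procedures. This includes any tuning, resampling or model selection done inside the procedure. Hence a confidence interval, band or test for $\psi_0$ that is valid for the i.i.d. binary-outcome sample stays asymptotically valid. The same holds for the frequentist properties of a Bayesian posterior. A two-point likelihood is correctly specified for $\mathcal D^0$, so it is no longer an obstacle that a CUT preserves only the mean.

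Rounding raises the conditional variance to $M^2-\mu_0^2$. The next result removes this cost when a rough pilot fit is available. For a real transformation $Y$, put

$$b^Y(w;\eta)=|E_0\{Y(O;\eta)\mid W=w\}-\mu_0(w)|,\qquad s^Y(w;\eta)=\sup_{o:\,W(o)=w}|Y(o;\eta)-Y(o;\bar\eta)|.$$

**Proposition 1.** (Rounding a small fraction of the units) *Suppose Assumption 5 holds and $b^Y(\cdot;\eta_0)=0$ for some $\eta_0\in\mathcal H$. Let $Y_\dagger$ be a fixed function with $|Y_\dagger|\le M_0$ and $|Y(o;\eta)-Y_\dagger(o)|\le\gamma$ for all $o$ and $\eta\in\mathcal H$, where $0<\gamma\le1$. Put $M=M_0+2$.*

*In Step 3, set $Z_i=Y_\dagger(O_i)$ with probability $1-\gamma$. Otherwise round*

$$Y_\dagger(O_i)+\{Y(O_i;\hat\eta_k)-Y_\dagger(O_i)\}/\gamma$$

*at level $M$. Let $\mathcal D^0$ be the i.i.d. sample obtained by using $\eta_0$ in place of $\hat\eta_k$. Then*

$$E(Z^0\mid W)=\mu_0(W),\qquad E\{Z^0-Y(O;\eta_0)\}^2\le5M^2\gamma .$$

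*Moreover, (5) and (6) hold with $\mathcal G$ defined through $b^Y,s^Y$ and with $\mathcal R=Cn\{(\beta/\gamma)^2+K^{g-1}(\delta/\gamma)^{2g}\}$, where $C$ depends only on $M_0,g,p$.*

For the CUT, take $\bar\eta=\eta_0$ and compute $Y_\dagger$ from a pilot fit on separate data. Suppose the pilot and the cross-fitted estimates are uniformly consistent. By (3), they lie in such a band with probability tending to one, for a sequence $\gamma\to0$ that may be taken arbitrarily slow. The rates of Corollary 1(i) then still suffice, and the oracle outcome converges in mean square to the CUT with the true nuisances.

**Theorem 2.** (Oracle inequality under re-splitting) *Run Steps 1–5 under Assumptions 1–3. For the two cross-fitting stages $r=1,2$, suppose Assumption 5 holds, and let $\mathcal G^{(r)}$ be the event of Section 4.1 with parameters $K_r,g_r,p_r,\beta_r,\delta_r$. At the second stage, $2M^*b$ is the absolute value of (4). For $0<\alpha\le1$ and $u\ge0$, with probability at least $P(\mathcal G^{(1)}\cap\mathcal G^{(2)})-e^{-u}$,*

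$$\mathcal E^2(\hat v)\le(1+\alpha)\min_v\mathcal E^2(v)+\frac{CK_3}{\alpha}\Big\{\frac{\log(2v^*K_3)+u}{n}+\sum_{r=1}^2\big(\beta_r^2+K_r^{g_r-1}\delta_r^{2g_r}\big)\Big\},$$

*where $C$ depends only on $\epsilon,M,M^*$ and the $g_r,p_r$.*

With ordinary cross-fitting, the nuisances enter through squared doubly robust biases and fourth powers of fluctuations. No split has to be nested inside another.

## 5 Worst-case behavior

*Setting.* Let $X\sim\mathrm{Unif}(0,1)$, $A\sim\mathrm{Bernoulli}(1/2)$,

$$C\sim\tfrac12\mathrm{Unif}(0,1)+\tfrac12\mathrm{Unif}(3,4),\qquad T\sim\tfrac12\mathrm{Unif}(1,2)+\tfrac12\mathrm{Unif}(3,4),$$

all independent. Take $\tau=2$ and $f=I(T>2)$, so that $\psi_0\equiv0$.

The analyst uses the true $G_0$, estimates $S_0$ by cross-fitting, and uses $m(u\mid w)=\hat S(2\mid w)/\hat S(u\mid w)$ in (1). The AIPTW outcome with the true $\pi_0=\mu_0=1/2$ is $Y^*=2(2A-1)(Y-1/2)$. It has zero conditional bias for every $\hat S$. Each split assigns i.i.d. uniform fold labels, and $K,K_3\ge2$ are fixed.

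**Theorem 3.** (Lower bounds) *In this setting, let $0<\delta<1$ and let the outcome passed to Step 5 be as in one of the following cases.*

| Case | Outcome | Design | $\theta$ |
|---|---|---|---|
| (i) | $Y^*$, not rounded | any design with an edge | $1$ |
| (ii) | $Y^*$ plus i.i.d. noise from a fixed symmetric law with finite variance | any design with an edge | $\delta$ |
| (iii) | $Y^*$ rounded at a fixed level $M>3$ | any design of finite girth $g$ | $\delta^g$ |

*There are survival estimators with $\sup|\hat S_k-S_0|\le\delta$, and a library of two algorithms, one of which returns $\psi_0$, such that*

$$P\{\mathcal E^2(\hat v)\ge c\theta^2\}\ge1-\frac{C}{n\theta^2}.$$

*The pooled sample is also at total variation distance at least $1-C/(n\theta^2)$ from the i.i.d. sample obtained with $\hat S=S_0$. The constants do not depend on $n$ or $\delta$.*

Case (i) allows $\delta=e^{-n}$. So for arbitrary libraries, the unrounded re-splitting recipe admits no oracle inequality whose remainder vanishes with $1/n$ and the nuisance error. In case (ii) the error $\delta^2$ is that of a method without orthogonality.

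Case (iii) shows that the threshold $n^{-1/(2g)}$ in Corollary 1 and the term $\delta^{2g}$ in Theorem 2 cannot be improved. It applies to Steps 1–5 with the true second-stage nuisances. Indeed, $Y^*$ is affine in $Y$, so rounding both has the same law as rounding $Y^*$ alone.

**Remark 1.** (Double robustness) Knowing $G_0$ removes $\beta$ but not $\delta$. The survival estimate may converge to a wrong limit, since $\bar\eta$ is arbitrary, but its fluctuation must still be controlled.

**Remark 2.** (Many folds) The factor $K$ in $K\delta^4$ cannot be dropped. For leave-one-out fitting, $K=n$ and Theorem 1 requires $\delta=o(n^{-1/2})$. Supplement F shows that closeness in total variation can fail whenever $n\delta^2\to\infty$.

## 6 Discussion

Under the stated rates, a rounded cross-fitted CUT can be analyzed as an i.i.d. sample with the correct regression function. The worst-case cost of pooling is set by the shortest cycle of training relations. Theorem 1 uses no survival structure, so it applies to any bounded pseudo-outcome, including those for separable effects, once its bias and fluctuation are bounded.

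There are several limitations. Boundedness of the CUT relies on strict positivity. Later stages may use only $\widehat{\mathcal D}$, and may not return to the raw event times or the first-stage fits. The bias (2) must be controlled separately, because in continuous time it is not automatically a product of uniform errors (Ying, 2023). Finally, the learners in Theorem 3 are built to exploit the dependence. How large the effect is for standard software is an empirical question that we have not studied.

## References

Agrawal, S., & Goyal, N. (2012). Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., & Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21.

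Chernozhukov, V., & Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.

Cwiling, A., Perduca, V., & Bouaziz, O. (2024). Pseudo-observations and super learner for the estimation of the restricted mean survival time. arXiv:2404.17211.

Díaz, I., Savenkov, O., & Ballman, K. (2018). Targeted learning ensembles for optimal individualized treatment rules with time-to-event outcomes. *Biometrika*, 105.

Duchi, J., Jordan, M., & Wainwright, M. (2018). Minimax optimal procedures for locally private estimation. *JASA*, 113.

Fava, B. (2025). Training and testing with multiple splits: A central limit theorem for split-sample estimators. arXiv:2511.04957.

Foster, D., & Syrgkanis, V. (2023). Orthogonal statistical learning. *Annals of Statistics*, 51.

Haramaty, E., Lee, C. H., & Viola, E. (2018). Bounded independence plus noise fools products. *SIAM Journal on Computing*, 47.

Ingster, Y., & Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

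Kennedy, E. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics*, 17.

Lan, H., & Syrgkanis, V. (2024). Causal Q-aggregation for CATE model selection. *AISTATS*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Prokhorenkova, L., Gusev, G., Vorobev, A., Dorogush, A., & Gulin, A. (2018). CatBoost: Unbiased boosting with categorical features. *NeurIPS*.

Nie, X., & Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*, 108.

Rodriguez, V., Lehmann, B., & Diaz-Ordaz, K. (2026). DR-learners for generalizing CATEs from a randomized controlled trial. arXiv:2610.25405.

Rubin, D., & van der Laan, M. (2007). A doubly robust censoring unbiased transformation. *International Journal of Biostatistics*, 3.

Samorodnitsky, A. (2020). An upper bound on $\ell_q$ norms of noisy functions. *IEEE Transactions on Information Theory*, 66.

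van der Laan, M., & Dudoit, S. (2003). Unified cross-validation methodology for selection among estimators and a general cross-validated adaptive epsilon-net estimator. U.C. Berkeley Biostatistics Working Paper 130.

Xu, S., Cobzaru, R., Finkelstein, S., Welsch, R., Ng, K., & Shahn, Z. (2024). Estimating heterogeneous treatment effects on survival outcomes using counterfactual censoring unbiased transformations. arXiv:2401.11263.

Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.

---

# Supplementary material

## A Proof of Lemma 1

Fix $W$ and write $H=1/G$. Both terms in (1) lie in $[0,1/\epsilon]$, which gives the bound on $|Y|$.

Let $V=T\wedge\tau$. Integrate over $C$, using $d(G_0H)=H(u-)\,dG_0+G_0(u)\,dH$:

$$E(Y\mid T,J,W)=f\cdot(G_0H)(V-)-\int_{(0,V)}m\,d(G_0H)=f-\int_{(0,V)}(m-f)\,d(G_0H).$$

Since $E[I(T>u)\{m(u)-f\}\mid W]=S_0(u)\{m(u)-m_0(u)\}$, identity (2) follows.

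Replacing $m$ by $\bar m$ changes (1) by at most $(2/\epsilon)\sup|m-\bar m|$. Next let $\Gamma=1/G-1/\bar G$. By integration by parts,

$$Y(O;\bar m,G)-Y(O;\bar m,\bar G)=\{\Delta_\tau f+(1-\Delta_\tau)\bar m(U)-\bar m(U-)\}\,\Gamma(U-)+\int_{(0,U)}\Gamma(u-)\,d\bar m(u).$$

This is at most $(1+L)\sup|\Gamma|$ in absolute value, and $|\Gamma|\le\epsilon^{-2}|G-\bar G|$. This proves (3).

Finally, $m_0(u)$ is the product of the monotone functions $E\{fI(T>u)\mid W\}\in[0,1]$ and $1/S_0(u)\in[1,1/\epsilon]$. Its variation is therefore at most $2/\epsilon$. ∎

## B A lemma on noisy signs

For a random vector $B$ of signs, let $d(B)$ be its $D_2$ divergence from the uniform law. Thus $e^{d(B)}$ is the squared $L_2$ norm of its density. In this section, densities and norms refer to the uniform law.

Let $T_r\varphi(x)=E\,\varphi(x_1\zeta_1,\dots,x_N\zeta_N)$, where the $\zeta_i$ are independent signs with mean $r\in[0,1]$. The hypercontractive inequality (Bonami, 1970; O'Donnell, 2014, Chapter 9) states that

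$$\|T_r\varphi\|_2\le\|\varphi\|_{1+r^2}\quad\text{for every }\varphi:\{-1,1\}^N\to\mathbb R.$$

**Lemma 2.** *Let $\mathcal F$ be a $\sigma$-field.*

*(a) Let $I,I'$ be disjoint. Suppose the signs $B_i$, $i\in I\cup I'$, are independent given $\mathcal F$, with conditional means $t_i$ satisfying $\sum_{i\in I}t_i^2\le a$ for a constant $a$. Then $d(B_{I\cup I'})\le d(B_{I'})+a$.*

*(b) Let $I_1,\dots,I_L$ be disjoint blocks. Suppose the signs $\sigma_i$ are independent given $\mathcal F$, with conditional means $u_i$ satisfying $\sum_{i\in I_j}u_i^2\le a_j$ for constants $a_j$. Suppose that, for an integer $h\ge0$, the signs in any $h$ or fewer blocks are unconditionally uniform. Let $B_i=\sigma_i\zeta_i$, where the $\zeta_i$ are independent signs, independent of everything else, with mean $r_j\in[0,1]$ on $I_j$. Then, with $0^0=1$,*

$$d(B)\le\sum_{j=1}^L a_jr_j^2\Big(2\sum_{j'<j}r_{j'}^2\Big)^h.$$

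*Proof.* (a) Given $B_{I'}$, the density of $B_I$ is a mixture of the densities $\prod_{i\in I}(1+t_ix_i)$. Each has squared norm $\prod(1+t_i^2)\le e^a$. By the triangle inequality, so does the mixture. Multiply by the squared density of $B_{I'}$ and average.

(b) The case $h=0$ is (a) with $I'$ empty. For general $h$ we use induction on $L$, the case $L=0$ being trivial.

Let $h\ge1$, let $B'$ collect the $B_i$ in blocks $2,\dots,L$, and let $\varphi(x,y)$ be the density of $(\sigma_{I_1},B')$. The density of $B$ is obtained by applying $T_{r_1}$ in $x$. Put $\lambda=2r_1^2/(1+r_1^2)\in[0,1]$. Hypercontractivity and interpolation of norms give

$$\|T_{r_1}\varphi(\cdot,y)\|_2\le\|\varphi(\cdot,y)\|_{1+r_1^2}\le\|\varphi(\cdot,y)\|_1^{1-\lambda}\,\|\varphi(\cdot,y)\|_2^{\lambda}.$$

Here $\|\varphi(\cdot,y)\|_1$ is the density of $B'$ at $y$. Square, average over $y$ and apply Hölder's inequality:

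$$d(B)\le(1-\lambda)\,d(B')+\lambda\,d(\sigma_{I_1},B').$$

Since $\sigma_{I_1}$ is uniform, $d(\sigma_{I_1},B')\le\max_xd(B'\mid\sigma_{I_1}=x)$.

Blocks $2,\dots,L$ satisfy the hypotheses with $h$. Given $\sigma_{I_1}=x$, they satisfy them with $h-1$: any $h-1$ of them are still uniform, and their conditional law given $\mathcal F$ is unchanged. With $A_j=2\sum_{2\le j'<j}r_{j'}^2$, the induction hypothesis gives

$$d(B)\le\sum_{j\ge2}a_jr_j^2\big(A_j^h+2r_1^2A_j^{h-1}\big)\le\sum_{j\ge2}a_jr_j^2\,(A_j+2r_1^2)^h.\qquad∎$$

## C Proof of Theorem 1

Condition on $W_1,\dots,W_n$, on the partition, and on the external randomness of the nuisance learners. The $O_i$ remain independent. It suffices to bound the conditional divergence by $\mathcal R$. Indeed, the conditioning variables have the same law for both samples, and discarding some of them cannot increase $D_2$.

Let $E_i$ denote integration over $O_i$ alone. For $i\in\mathcal V_k$ write

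$$\hat q_i=q(\cdot\mid O_i;\hat\eta_k),\qquad\bar q_i=q(\cdot\mid O_i;\bar\eta),\qquad q_{0i}=q_0(\cdot\mid W_i),$$

and $b_i=b(W_i;\hat\eta_k)$, $s_i=s(W_i;\hat\eta_k)$. The quantities $b_i$, $s_i$ and $\mathcal G_k$ depend only on the folds $l\to k$. We first treat $p>2g$.

**Levels.** Put

$$c_0=\frac{\kappa^2}8,\qquad\omega_\ell=\frac{\kappa^2}{4(\ell+2)^2}\quad(\ell\ge-1),\qquad r_\ell=\frac{2^{\ell+2}\delta}{\omega_\ell}\quad(\ell\ge0).$$

The level $\ell_i$ of unit $i$ is the least $\ell\ge0$ with $s_i\le2^\ell\delta$. On $\mathcal G_k$, at most $a_{k\ell}=n_k2^{-(\ell-1)p}$ units of fold $k$ have level $\ell$. Because $p>2g$,

$$\sum_{k,\ell}a_{k\ell}r_\ell^{2g}\le Cn\delta^{2g}\sum_{\ell\ge0}2^{-\ell(p-2g)}(\ell+2)^{4g}\le Cn\delta^{2g}.\tag{7}$$

**Centering.** Define $y_i=\bar q_i-E_i\bar q_i+q_{0i}$ if $\max_z|E_i\bar q_i(z)-q_{0i}(z)|\le2c_0$, and $y_i=q_{0i}$ otherwise. Then $y_i$ is a probability vector that depends only on $O_i$. Its entries are at least $\kappa/2$, and $E_iy_i=q_{0i}$.

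Call $i\in\mathcal V_k$ *regular* if $\mathcal G_k$ holds, $b_i\le c_0$ and $r_{\ell_i}\le1$. A regular unit has $s_i\le\omega_0/4\le c_0$, so the first case in the definition of $y_i$ applies. Therefore

$$\hat q_i=y_i+d_i+e_i,\qquad d_i=E_i\hat q_i-q_{0i},\qquad e_i=(\hat q_i-\bar q_i)-E_i(\hat q_i-\bar q_i).$$

For all other units set $d_i=e_i=0$. In every case $|d_i(z)|\le b_i$, $|e_i(z)|\le2s_i$, $E_ie_i=0$, and the entries of $d_i$ and of $e_i$ sum to zero.

**Removing irregular units.** Let $Z'_i=Z_i$ if $\mathcal G_k$ holds, and draw $Z_i'$ from $y_i$ otherwise. Then $\mathcal D'=(W_i,Z'_i)_{i\le n}$ equals $\widehat{\mathcal D}$ on $\mathcal G$. Let $Z''_i$ be drawn from $y_i+d_i+e_i$, independently across units given the data.

Given the data, the laws of $Z'_i$ and $Z''_i$ differ only for irregular units in folds where $\mathcal G_k$ holds. By (7), the number of these is at most

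$$N_0=\frac{n\beta^2}{c_0^2}+\sum_{k,\ell}a_{k\ell}r_\ell^{2g}\le Cn(\beta^2+\delta^{2g}).$$

For each of them the ratio of probabilities is at most $2/\kappa$. Averaging over the data gives $P(Z'=\mathbf z)\le(2/\kappa)^{N_0}P(Z''=\mathbf z)$ for every vector $\mathbf z$. Hence

$$D_2(Z'\|Z^0)\le D_2(Z''\|Z^0)+2N_0\log(2/\kappa).\tag{8}$$

**A mixture representation of $Z''$.** Fix $z_*\in\mathcal Z$. Consider the finitely many labels $(z,\ell)$ with $z\ne z_*$ and either $\ell=-1$ or $r_\ell\le1$. Independently of everything else, give each unit the label $(z,\ell)$ with probability $\omega_\ell$. Since $|\mathcal Z|\le1/\kappa$, these probabilities sum to some $\Omega\le\kappa/2$. With the remaining probability the unit is unlabeled.

An unlabeled unit draws its output from

$$\frac1{1-\Omega}\Big(y_i-\sum_{(z,\ell)}\omega_\ell\,\mathrm{Unif}\{z,z_*\}\Big).$$

This is a probability vector because $y_i\ge\kappa/2$. A unit labeled $(z,\ell)$ draws a sign $B_i$ with mean

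$$t_i=\frac{2d_i(z)}{\omega_{-1}}\quad(\ell=-1),\qquad t_i=\frac{2e_i(z)\,I(\ell_i=\ell)}{\omega_\ell}\quad(\ell\ge0).$$

It outputs $z$ if $B_i=1$ and $z_*$ otherwise. We have $|t_i|\le1$ in the first case and $|t_i|\le r_\ell$ in the second.

Summing over labels shows that the output has law $y_i+d_i+e_i$ given the data. So this mechanism generates $Z''$. If the $B_i$ are replaced by independent fair signs, the output has law $y_i$ given the data. Since $y_i$ depends only on $O_i$ and has mean $q_{0i}$, the mechanism then generates $Z^0$.

Now condition also on the labels and on the $O_i$ of all unlabeled units. These have the same law in both mechanisms, and the outputs are produced from them and from $B$ in the same way. By data processing, any uniform bound on the conditional value of $d(B)$ also bounds $D_2(Z''\|Z^0)$. The $O_i$ of labeled units keep their independent laws. Let $\mathcal F$ be the $\sigma$-field they generate.

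**Bounding $d(B)$.** The units with a label $\ell=-1$ satisfy $\sum t_i^2\le4n\beta^2/\omega_{-1}^2$. By Lemma 2(a) they can be removed at a cost of $Cn\beta^2$.

Group the other labeled units into blocks $(k,\ell)$ according to fold and label, and order the blocks by increasing $\ell$. In block $(k,\ell)$ write $B_i=\sigma_i\zeta_i$, where $\sigma_i$ has conditional mean $u_i=t_i/r_\ell$ and $\zeta_i$ is an independent sign with mean $r_\ell$. Only regular units of level $\ell$ have $u_i\ne0$, so $\sum u_i^2\le a_{k\ell}$ on the block.

We claim that the $\sigma_i$ in any $g-1$ blocks are uniform. Let $I$ be a nonempty set of units from these blocks. It meets at most $g-1$ folds, and these folds contain no directed cycle. So one of them, say $k$, has no edge to any of the others. Pick $i\in I\cap\mathcal V_k$. The observation $O_i$ enters $\prod_{j\in I}u_j$ only through $u_i$, and $E_iu_i=0$. Thus

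$$E\prod_{j\in I}\sigma_j=E\prod_{j\in I}u_j=0 .$$

All nonconstant Fourier coefficients vanish, which proves the claim.

Apply Lemma 2(b) with $h=g-1$. Since $r_{\ell+1}\ge2r_\ell$, the sum of $2r^2$ over the blocks preceding $(k,\ell)$ is at most $3Kr_\ell^2$. By (7),

$$d(B)\le Cn\beta^2+(3K)^{g-1}\sum_{k,\ell}a_{k\ell}r_\ell^{2g}\le Cn(\beta^2+K^{g-1}\delta^{2g}).$$

Together with (8), this gives $D_2(\mathcal D'\|\mathcal D^0)\le\mathcal R$.

**The case $g=2$, $p=4$.** In the definition of regularity, replace $r_{\ell_i}\le1$ by $s_i\le\omega_0/4$. Then (8) holds with $N_0=n\beta^2/c_0^2+n(4\delta/\omega_0)^4$. Use only the labels with $\ell\in\{-1,0\}$, and take $t_i=2e_i(z)/\omega_0$ when $\ell=0$. Remove the units with $\ell=-1$ as before.

Let $t'_i$ be computed from an independent copy of the labeled observations. The two-copy formula for the second moment of a mixture (Ingster and Suslina, 2003), followed by $1+x\le e^x$ and Hölder's inequality, gives for the remaining units

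$$e^{d(B)}=E\prod_i(1+t_it_i')\le\prod_{k=1}^K\Big\{E\exp\Big(K\sum_{i\in\mathcal V_k}t_it'_i\Big)\Big\}^{1/K}.$$

Given both copies of all other folds, the terms $t_it_i'$ in fold $k$ are independent, have mean zero, and are bounded by $Cs_is_i'$. They vanish unless $\mathcal G_k$ holds in both copies. In that case $\sum s_i^2s_i'^2\le n_k\delta^4$ by the Cauchy–Schwarz inequality. Hoeffding's lemma bounds the $k$th factor by $\exp(CKn_k\delta^4)$. Hence $d(B)\le CKn\delta^4$, as required.

**Conclusion.** Let $\rho$ be the likelihood ratio of $\mathcal D'$ with respect to $\mathcal D^0$, so that $E\rho^2\le e^{\mathcal R}$ under the law of $\mathcal D^0$. The Cauchy–Schwarz inequality applied to $E|\rho-1|$ gives (5), and applied to $E(\rho I_E)$ it gives (6). Adjoining independent randomness does not change $\rho$. ∎

## D Proofs of Corollary 1 and Proposition 1

*Corollary 1.* For (i), choose $\beta=o(n^{-1/2})$ and $\delta=o(n^{-1/(2g)})$ such that the two norms are $o_P(\beta)$ and $o_P(\delta)$. Markov's inequality, conditionally on $\hat\eta_k$ and the partition, gives

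$$P(\mathcal G_k^c)\le E\min\{1,\ \|b\|_2^2/\beta^2+\|s\|_p^p/\delta^p\}\to0.$$

Also $\mathcal R\to0$, so (5) applies. For (ii), use the assumed tail bound at $\mathcal R+2u$ in (6). ∎

*Proposition 1.* By construction $E(Z^0\mid O)=Y(O;\eta_0)$. The mean squared difference is at most $\gamma^2+\gamma(2M)^2\le5M^2\gamma$.

Let $\iota\sim\mathrm{Bernoulli}(\gamma)$ indicate rounding. Apply Theorem 1 to the observations $(O,\iota)$ with retained variable $(W,\iota,(1-\iota)Y_\dagger(O))$. Let $q$ be the stated rounding when $\iota=1$ and a fair coin when $\iota=0$. Let $q_0$ be its conditional mean at $\eta_0$.

The number being rounded is at most $M_0+1$ in absolute value, so Assumption 4 holds with $\kappa=1/(2M)$. The bias and fluctuation are zero when $\iota=0$. They are $b^Y/(2M\gamma)$ and $s^Y/(2M\gamma)$ when $\iota=1$. Finally, $(W_i,Z_i)$ is a function of the retained variable and the output of $q$. The result follows. ∎

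## E Proof of Theorem 2

First run Step 5 on the i.i.d. oracle sample of the second stage. This part is the usual cross-validation argument (van der Laan and Dudoit, 2003).

Given the training data of fold $k$, the variables

$$L_i=\{Z_i^*-\hat\psi_{v,k}(X_i)\}^2-\{Z_i^*-\psi_0(X_i)\}^2,\qquad i\in\mathcal V_k'',$$

are i.i.d. They satisfy $|L_i|\le4M^{*2}$, $EL_i=\|\hat\psi_{v,k}-\psi_0\|_2^2$ and $EL_i^2\le16M^{*2}EL_i$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$\Big|\sum_{i\in\mathcal V_k''}(L_i-EL_i)\Big|\le\frac\alpha3\,n''_k\,EL_i+\frac{Cx}\alpha .$$

Take $x=\log(2v^*K_3)+t$, apply a union bound over $(v,k)$, and sum over $k$. Use the definition of $\hat v$ and $(1+\alpha/3)/(1-\alpha/3)\le1+\alpha$. It follows that the event

$$E_t=\Big\{\mathcal E^2(\hat v)>(1+\alpha)\min_v\mathcal E^2(v)+\frac{CK_3\{\log(2v^*K_3)+t\}}{\alpha n}\Big\}$$

has probability at most $e^{-t}$.

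Now consider the actual pipeline, and let $\mathcal R_1,\mathcal R_2$ be the bounds of Theorem 1 for its two stages. The event $E_t\cap\mathcal G^{(2)}$ is determined by the first-stage output and independent randomness. Let $P^{(1)}$ denote probability when that output is replaced by its oracle sample. Under $P^{(1)}$ the input to Step 4 is i.i.d., so Theorem 1 applies to Step 4, with bias given by (4). Two applications of (6) give

$$P(E_t\cap\mathcal G^{(1)}\cap\mathcal G^{(2)})\le e^{\mathcal R_1/2}\,P^{(1)}(E_t\cap\mathcal G^{(2)})^{1/2}\le e^{\mathcal R_1/2+\mathcal R_2/4-t/4}.$$

Take $t=2\mathcal R_1+\mathcal R_2+4u$. ∎

## F Proof of Theorem 3 and Remark 2

By enlarging $C$ we may assume that $n$ is large. Write $Z_i$ for the outcome passed to Step 5.

**The transformed outcome.** For a function $h$ with $|h|\le\delta$, let $\hat S(u\mid x,a)$ equal 1 on $[0,1]$ and decrease linearly to $\{1+(2a-1)h(x)\}/2$ at $u=2$. Then $|\hat S-S_0|\le\delta/2$ on $[0,2]$.

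Formula (1) gives $Y=\hat S(2\mid W)$ if $C<1$, and $Y=2f-\hat S(2\mid W)$ otherwise. Therefore

$$Y^*=2y+\xi\,h(X),\qquad y=(2A-1)(2f-1)I(C>1),\qquad\xi=2I(C<1)-1 .$$

The pair $(y,\xi)$ is observed and independent of $X$. It equals $(0,1)$ with probability $1/2$ and $(\pm1,-1)$ with probability $1/4$ each. In particular

$$Ey=E\xi=E(y\xi)=0,\qquad Ey^2=\tfrac12,\qquad\xi=1-2y^2.$$

**The nuisance estimators.** Divide $[0,1]$ into $n$ equal cells. In cases (i) and (ii), select one edge of the design. In case (iii), select the edges of a directed cycle of length $g$.

Let $l\to k$ be a selected edge. If a cell contains exactly one unit $i$ of fold $l$, define $h_k$ on that cell as $\delta y_i$ in cases (i) and (ii), and as $\delta\xi_i$ in case (iii). We then say that the units of fold $k$ in that cell *read* $i$. In all other cells and folds, put $h=0$.

**The library.** The first algorithm returns $0$. The second returns $aF$, where $a$ is chosen below and $F$ is constant on cells, with $|F|\le1$.

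In cases (i) and (ii), $F=\phi(Z_j)$ on cells that contain exactly one training unit $j$, and $F=0$ elsewhere.

- In case (i), let $y(z)$ be the point of $\{-1,0,1\}$ nearest to $z/2$, and put $\phi(z)=\{1-2y(z)^2\}\operatorname{sign}\{z-2y(z)\}$.
- In case (ii), put $\phi(z)=\sin(tz)$. Here $t\in(0,1]$ is fixed so that the noise $N$ satisfies $E\cos(tN)>0$.

In case (iii), $F=\prod_j(Z_j/M)$ on cells that contain exactly $g-1$ training units $j$, and $F=0$ elsewhere.

Let $F_i$ be the value at $X_i$ of the fit that leaves out the Step 5 fold of unit $i$. Put $T_n=n^{-1}\sum_iZ_iF_i$.

**The mean of $T_n$.** Condition on all covariates and fold labels.

In cases (i) and (ii), suppose that $j$ is the only training unit in the cell of $i$. If $j$ does not read $i$, integrating over unit $i$ gives $E(Z_iF_i)=0$. If $j$ reads $i$, then $Y_i^*=2y_i$ and $Y^*_j=2y_j+\delta\xi_jy_i$. In case (i), $\phi(Z_j)=y_i$, so $E(Z_iF_i)=1$. In case (ii),

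$$E\{\phi(Z_j)\mid y_i\}=E\{\cos(tN)\}\,\sin^2(t)\,\sin(t\delta)\,y_i ,$$

so $E(Z_iF_i)\ge c\delta$.

In case (iii), suppose the cell of $i$ has exactly $g-1$ training units, and let $I$ consist of them and $i$. If some member of $I$ is read by no member of $I$, integrating over it gives $E(Z_iF_i)=0$. Otherwise reading is a permutation of $I$, because each unit reads at most one other. It follows the selected cycle, so it is a single cycle of length $g$. Number its members cyclically. Since $Ey=E(y\xi)=0$ and $\xi^2=1$,

$$E(Z_iF_i)=M^{1-g}\,E\prod_{j=1}^g(2y_j+\delta\xi_j\xi_{j-1})=M^{1-g}\delta^g.$$

Thus in all cases the conditional mean is nonnegative. It is at least $c\theta$ when the cell of $i$ contains exactly 2 units, or $g$ units in case (iii), with suitable fold labels. That event has probability bounded away from zero. Hence $ET_n\ge c_1\theta$ for some $c_1\in(0,1]$. Set $a=c_1\theta$.

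**Concentration.** Regard a unit's data, fold labels and random numbers as one i.i.d. variable. Deleting a unit affects only its own cell. It changes $nT_n$ by at most $C\sum_j(1+|N_j|)$, where the sum runs over that cell and $N_j=0$ outside case (ii).

The cell has $1+\mathrm{Binomial}(n-1,1/n)$ members, so this change has bounded second moment. The Efron–Stein inequality (Boucheron et al., 2013, Chapter 3) bounds the variance by the sum of these second moments. So $\operatorname{Var}T_n\le C/n$, and

$$P(T_n>a/2)\ge1-C/(n\theta^2).$$

The average validation loss of the second algorithm minus that of the first is at most $a^2-2aT_n$. The second algorithm is therefore selected whenever $T_n>a/2$.

**Excess risk.** For each Step 5 fold, $E\int F^2dx\ge c$. To see this, count the following cells.

- In case (i), count cells with one validation unit $i$ and one training unit that reads it. There $F^2=y_i^2$.
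- In case (ii), count cells whose only unit is a training unit. There $EF^2\ge\frac14E\{\sin^2(tN)+\sin^2(tN+2t)\}>0$.
- In case (iii), count cells with $g-1$ training units. There $F^2=1$.

Deleting a unit changes $\int F^2dx$ by at most $1/n$, so its variance is at most $1/n$. With probability at least $1-C/n$, it exceeds $c/2$ for all $K_3$ folds. The second algorithm then has excess risk at least $ca^2/2$. This proves the first claim.

**Total variation.** When $\hat S=S_0$, no unit reads another. Then $ET_n=0$ and $\operatorname{Var}T_n\le C/n$, so $P(T_n>a/2)\le C/(n\theta^2)$. The statistic $T_n$ depends only on the pooled sample and the independent Step 5 split. This proves the second claim. ∎

**Remark 2.** Take $K=n$, one unit per fold, and $h_i\equiv\delta\prod_{j\ne i}\xi_j$. Then $Y_i^*=2y_i+\delta\prod_{j=1}^n\xi_j$ for every $i$. The mean of the rounded outcomes is $\pm\delta+O_P(n^{-1/2})$, whereas for the oracle sample it is $O_P(n^{-1/2})$. The total variation distance therefore tends to one whenever $n\delta^2\to\infty$. ∎
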